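# Capacity of Large MIMO Fading Channels When the Transmitter Knows More Than the Receiver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity per antenna is determined for large multi-input, multi-output (MIMO) block fading channels whose transmitter has the receiver's channel state information (CSI) and more. The channel matrix has three independent parts: a matrix with bounded average entry power known at both ends, an i.i.d. complex Gaussian matrix known only at the transmitter, and an i.i.d. complex Gaussian matrix known at neither end. The arrays grow in proportion, the power and block length are fixed, and there is no feedback. Up to a vanishing term per antenna, the capacity equals the log-determinant rate of the reverse link, in which the better-informed terminal receives. Adaptive codewords achieve this rate with causal CSI, and the converse holds for non-causal CSI. For i.i.d. Rayleigh fading known only at the transmitter, the limit is the equal-power rate of the reverse link, which is strictly below the waterfilling rate. For block length one and no receiver CSI, the generalized mutual information of a single Gaussian forward model misses a constant fraction of the capacity.

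## I. Introduction

The capacity of a fading channel depends on the CSI at the transmitter (CSIT) and at the receiver (CSIR). Shannon [2] showed that causal CSIT is best used through *adaptive codewords*, whose symbols are maps from the CSIT to a channel input. His capacity formula optimizes over distributions on such maps, and it is rarely possible to evaluate.

Kramer [1] used generalized mutual information (GMI) to obtain explicit rates for adaptive codewords. His upper bound [1, Lemma 6] reveals the channel and the CSIT to the receiver, so it cannot measure the cost of withholding them. He lists better upper bounds as an important problem. This paper gives such a bound for large arrays and shows that it is tight.

### A. Nested Side Information

Suppose one terminal knows everything that the other knows about the channel. There are two cases, which we name as in [1].

- **CSIT@R:** the receiver knows the CSIT. Caire and Shamai [3] showed that adaptive codewords are unnecessary. With full CSIR, the capacity is an average of log-determinants.
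- **CSIR@T:** the transmitter knows the CSIR. This happens, for example, if the transmitter estimates a reciprocal channel from reverse pilots and sends no pilots itself. The receiver cannot tell which precoder was used. For this case, [1, Sec. VI-E] gives achievable rates.

We treat the second case.

### B. Main Result

Consider $M$ transmit antennas, $N$ receive antennas, and the channel matrix $H=F+G+\tilde H$. Both ends know $F$, only the transmitter knows $G$, and neither knows $\tilde H$. The three matrices are independent. The entries of $G$ and $\tilde H$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ and $\mathcal{CN}(0,\epsilon)$, respectively, and $F$ has bounded average entry power. Put $\hat H=F+G$ and

$$
R(P)=\sup_{Q(\cdot):\ \mathbb E\operatorname{tr}Q(F)\le P}\ \mathbb E\log\det\left(I+\frac{\hat H^\dagger Q(F)\hat H}{1+\epsilon\operatorname{tr}Q(F)}\right) \tag{1}
$$

where the $Q(F)$ are $N\times N$ covariance matrices. Theorem 1 states that the capacity is $R(P)+o(N)$ when $M/N\to\beta\in(0,\infty)$ at fixed power and block length.

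The rate (1) belongs to the *reverse* link with matrix $H^\dagger$, where each terminal keeps its CSI. For $\epsilon=0$ it is that link's capacity [1, Sec. VI-C], [3]. For $\epsilon>0$ it is the usual rate that treats the estimation error as noise [6], [7]. For large arrays, the CSIR@T problem thus reduces to a CSIT@R formula.

### C. Related Work and Methods

Telatar [5] proved reciprocity for a channel known at both ends, and [9], [10] extended it to an uplink-downlink duality. Borade and Zheng [8] studied transmitter-only CSI in a wideband limit. We are not aware of an earlier determination of the capacity per antenna for the present model, even for $F=0$ and $\epsilon=0$.

Our lower bound combines known ideas: the duality just mentioned, regularized inversion of a channel-dependent vector [11], Gel'fand–Pinsker coding [4], and the strong functional representation lemma [12].

The main contribution is the converse. It starts from a duality bound [13] and compares the fading channel with Costa's dirty-paper channel [18]. The comparison is related to Gordon's inequality [14] and its exponential-moment version [15]. We prove it by the contact-point method that Mourrat used for bipartite spin glasses [16]. Complex and matrix-valued inputs produce a skew overlap term with no definite sign. This obstruction is identified for matrix variables in [17] and removed there with Ghirlanda–Guerra perturbations. Here a short symmetry argument suffices.

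### D. Organization

Sec. II reviews notation and standard bounds. Sec. III states Theorem 1 and proves achievability. Sec. IV proves the converse using three lemmas.

- Lemma 1 replaces multiplication by $G$ with additive Gaussian terms.
- Lemma 2 bounds the resulting dirty-paper problem.
- Lemma 3 matches this bound to the reverse link.

Sec. V treats Rayleigh fading without CSIR, and Sec. VI concludes. Appendices A–C contain the remaining proofs.

## II. Preliminaries

### A. Basic Notation

Logarithms are natural and $j=\sqrt{-1}$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. For a matrix $d$ with $L$ columns and an $L\times L$ matrix $\kappa\succeq0$, we write $\|d\|_\kappa^2=\operatorname{tr}(d\kappa d^\dagger)$. All Gaussian variables are circularly symmetric. Scalar functions act on Hermitian matrices through their eigenvalues.

### B. Information Bounds

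Non-negativity of divergence gives

$$
\mathbb E_\pi f\le D(\pi\|\pi_0)+\log\mathbb E_{\pi_0}e^f,\qquad \mathbb Ef(Y)+h(Y)\le\log\int e^{f(y)}dy \tag{2}
$$

and $I(U;Y)\le\mathbb E\,D(p_{Y|U}\|q_0)$ for every density $q_0$.

We use the conditional strong functional representation lemma [12, Thm. 1 and Eq. (2)]. If $I(U;G|F)<\infty$, there is an $A$ independent of $(F,G)$ such that $U$ is a function of $(A,F,G)$ and

$$
H(U|A,F)\le I(U;G|F)+\log\big(I(U;G|F)+1\big)+c_0 \tag{3}
$$

for an absolute constant $c_0$.

### C. Waterfilling

For $z\ge0$, define

$$
w(z)=\max_{q\ge0}\,[\log(1+qz)-q]=\begin{cases}\log z-1+1/z,&z\ge1\\0,&z<1.\end{cases}
$$

This function is non-decreasing, continuously differentiable and 1-Lipschitz. It satisfies $w(z)\le\log(1+z)$ and $zw'(z)=(1-1/z)^+$. For $K\succeq0$ and $\Pi\succ0$, waterfilling gives

$$
\operatorname{tr}w(\Pi^{1/2}K\Pi^{1/2})=\max_{Q\succeq0}\,[\log\det(I+QK)-\operatorname{tr}(Q\Pi^{-1})]. \tag{4}
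$$

If $B$ has rank at most $N$, then

$$
\log\det(I+BQB^\dagger)\le2\,(N\|B\|)^{1/2}(\operatorname{tr}Q)^{1/4}. \tag{5}
$$

To see this, apply $\log(1+t^2)\le2\sqrt t$ to the singular values of $BQ^{1/2}$, whose sum is at most $\|B\|\sqrt{\operatorname{tr}Q}$.

## III. Channels with CSIR@T

### A. Model

A block has $L$ symbols. The input and output of block $i$ are $M\times L$ and $N\times L$ matrices related by

$$
Y_i=(F_i+G_i+\tilde H_i)X_i+Z_i,\qquad i=1,\dots,n. \tag{6}
$$

The four sequences $F_i,G_i,\tilde H_i,Z_i$ are i.i.d., mutually independent, and independent of the message. The entries of $G$, $\tilde H$ and $Z$ are i.i.d. Gaussian with zero mean and variances $\sigma^2$, $\epsilon$ and $1$. The law of $F$ is arbitrary subject to $\mathbb E\|F\|^2\le MN$.

The receiver sees $(Y^n,F^n)$. The CSIT of block $i$ is $(F_i,G_i)$, and there is no feedback. The power constraint is $\frac1n\sum_i\mathbb E\|X_i\|^2\le LP$.

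Let $C(P)$ be the capacity per symbol when $X_i$ may depend on the CSIT of blocks $1,\dots,i$. Let $C_{\rm nc}(P)$ be the capacity when it may depend on the CSIT of all blocks.

*Remark 1.* The model includes Rician fading and i.i.d. Rayleigh fading with nested Gaussian observations of the entries. In the latter case, $F$ and $\hat H=F+G$ are the minimum mean square error (MMSE) estimates of $H$ at the receiver and transmitter.

### B. Capacity

**Theorem 1.** *Fix $L\ge1$, $P>0$, $0<\sigma^2\le1$, $0\le\epsilon\le1$ and $0<\beta<\infty$. Let $N\to\infty$ with $M/N\to\beta$. For every sequence of laws of $F$ with $\mathbb E\|F\|^2\le MN$, the channel (6) satisfies*

$$
R(P)-O(\log N)\le C(P)\le C_{\rm nc}(P)\le R(P)+o(N).
$$

For the proof, define $\rho(p)=p/(1+\epsilon p)$ and

$$
r(p,F)=\max_{Q\succeq0:\ \operatorname{tr}Q\le\rho(p)}\mathbb E_G\log\det(I+\hat H^\dagger Q\hat H).
$$

Then $R(P)$ is the supremum of $\mathbb E\,r(p(F),F)$ over policies with $\mathbb E\,p(F)\le P$. The function $r(\cdot,F)$ is concave, non-decreasing and zero at the origin. Moreover, $R(P)=O(N)$ by (5) and Hölder's inequality. Hence

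$$
R(P+\delta)\le(1+\delta/P)R(P)=R(P)+O(\delta N). \tag{7}
$$

*Remark 2.* The large-array limit is essential. For $M=N=L=1$, $F=0$ and $\epsilon=0$, the ratio $C(P)/P$ is unbounded as $P\to0$ [1, Sec. VIII-D], whereas $R(P)/P$ is bounded.

### C. Achievability

Fix a power policy. Given $F$, write $p=p(F)$ and let $Q$ attain $r(p,F)$ with $\operatorname{tr}Q=\rho(p)$. Set

$$
B=Q^{1/2}\hat H,\qquad K=I+BB^\dagger,\qquad\theta=N-\mathbb E_G\operatorname{tr}K^{-1}.
$$

Given $(F,G)$, let $U$ have $L$ independent $\mathcal{CN}(0,K)$ columns. If $p>0$, then $\theta>0$ and we send

$$
X=\alpha B^\dagger K^{-1}U,\qquad\alpha^2=p/\theta .
$$

Given $F$, each column of $X$ has mean energy $\alpha^2\theta=p$. Moreover,

$$
U-\alpha^{-1}Q^{1/2}Y=K^{-1}U-\alpha^{-1}Q^{1/2}(\tilde HX+Z).
$$

The two terms on the right are uncorrelated, so each column has mean energy

$$
(N-\theta)+\alpha^{-2}\rho(p)(1+\epsilon p)=N.
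$$

If $p=0$, we send $X=0$, and each column of $U$ itself has mean energy $N$. Thus $h(U|Y,F)\le NL\log(\pi e)$, and

$$
I(U;Y|F)-I(U;G|F)=h(U|F,G)-h(U|Y,F)\ge L\,\mathbb E\,r(p(F),F). \tag{8}
$$

The maximum entropy bound also gives

$$
I(U;G|F)\le NL\,\mathbb E\log\big(1+p(F)(\|F\|^2+\sigma^2M)\big)=O(N\log N)
$$

uniformly over the policies.

Now take $A$ as in (3). It is independent of the CSIT, and $X$ is a function of $A$ and the CSIT. So $A$ is an adaptive symbol, and $I(A;Y|F)/L$ is achievable causally [2]. Finally,

$$
I(A;Y|F)\ge I(U;Y|F)-H(U|A,F)\ge L\,\mathbb E\,r(p(F),F)-O(\log N)
$$

by (3) and (8). This proves the lower bound of Theorem 1.

## IV. Capacity Upper Bound

### A. Gaussian Comparison

Let $\mathcal S$ be a finite set of pairs $(x,v)\in\mathbb C^{M\times L}\times\mathbb C^{N\times L}$ with $x^\dagger x=I$. Let $\varphi$ be a real function on $\mathcal S$. For $\tau_0>0$, define

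$$
\Omega=\log\mathbb E\exp\max_{\mathcal S}\big[\varphi(x,v)-\|v-Gx\|^2/\tau_0\big].
$$

One may view $\varphi$ as a reward collected by a transmitter that sees $G$ and steers $Gx$ to $v$.

The auxiliary problem has no random channel matrix. Let $g\in\mathbb C^{N\times L}$ and $h\in\mathbb C^{M\times L}$ be independent, with i.i.d. $\mathcal{CN}(0,\sigma^2)$ and $\mathcal{CN}(0,1)$ entries. For $L\times L$ matrices $a\succeq0$ and $\chi\succ0$, put $\eta=ha^{1/2}$, $\tau=\sigma^2\chi+2\tau_0I$, and

$$
\Omega_a=\log\mathbb E\exp\max_{\mathcal S}\big[\varphi(x,v)-\|v-g\|^2_{\tau^{-1}}+2\operatorname{Re}\operatorname{tr}(x^\dagger\eta)\big].
$$

**Lemma 1.** *Fix $L,\sigma^2,\tau_0$ and $c>1$, and let $N/c\le M\le cN$. For large $N$, there is a set $\mathcal A$ of positive semi-definite $L\times L$ matrices with $\log|\mathcal A|=O(\log N)$ and the following property. If $\|v\|^2\le cN$ on $\mathcal S$, $\log|\mathcal S|\le cN\log N$, and $I/c\preceq\chi\preceq cI$, then*

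$$
\Omega\le\max_{a\in\mathcal A}\big[\Omega_a-\operatorname{tr}((I+\chi)a)\big]+O(N/\log N).
$$

*The set $\mathcal A$ and the implied constants do not depend on $\mathcal S$, $\varphi$ or $\chi$.*

*Proof.* See Appendix A. ∎

### B. A Dirty-Paper Bound

Fix a realization of $F$, and let $f_1,\dots,f_N$ be the eigenvalues of $FF^\dagger$. Let $\Pi$ be diagonal with $0\preceq\Pi\preceq cI$. For an $L\times L$ matrix $\lambda\succ0$, define

$$
\begin{aligned}
J(\chi,\lambda,\Pi)={}&ML+M\log\det\frac{(I+\chi)\lambda}{M}-\operatorname{tr}(\chi\lambda)\\
&+\sum_{i=1}^N\operatorname{tr}w\Big(\Pi^{1/2}(f_i\lambda^{-1}+\sigma^2\chi)\Pi^{1/2}\Big).
\end{aligned} \tag{9}
$$

Consider densities $q,q_0$ on $\mathbb C^{N\times L}$ whose logarithms grow at most quadratically in absolute value. The reward of interest is

$$
\varphi(x,v)=\sup_{m,B}\ \mathbb E_Z\log\frac{q(m+ZB)}{q_0(m+ZB)} \tag{10}
$$

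where the supremum is over $\|m-(Fx+v)\Pi^{1/2}\|\le1$ and $\|B-I\|\le N^{-2}$. These tolerances will absorb quantization errors.

**Lemma 2.** *Given $F,\Pi,\chi,\tau_0$ and $\mathcal A$, there is a finite Gaussian mixture $q_0$ such that, for all $q$, $\mathcal S$ and $a\in\mathcal A$, the reward (10) satisfies*

$$
\Omega_a-\operatorname{tr}((I+\chi)a)\le\sup_{\lambda\succ0}J(\chi,\lambda,\Pi)+3c\tau_0NL+\log|\mathcal A|+\tau_0^{-1}+O(1).
$$

*The last term depends only on $L$.*

*Proof.* Put $\nu=M(I+\chi)^{-1}$ and $\lambda=\nu+a$. Since $x^\dagger x=I$, we have

$$
2\operatorname{Re}\operatorname{tr}(x^\dagger\eta)=\operatorname{tr}\lambda+\|\eta\|^2_{\lambda^{-1}}-\|x'\|_\lambda^2,\qquad x'=x-\eta\lambda^{-1}. \tag{11}
$$

The factor $\exp\|\eta\|^2_{\lambda^{-1}}$ has mean $(\det\lambda/\det\nu)^M$. Weighting by this factor changes the law of $h$ to another zero-mean Gaussian law. Write $\mathbb E'$ for the weighted expectation.

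Every $m$ permitted in (10) has the form

$$
m=S+(Fx'+v-g)\Pi^{1/2}+e,\qquad S=(F\eta\lambda^{-1}+g)\Pi^{1/2},
$$

with $\|e\|\le1$. Under $\mathbb E'$, the matrix $S$ is Gaussian. It plays the role of Costa's interference.

View $N\times L$ matrices as vectors. In an eigenbasis of $FF^\dagger$, let $K$ be the block-diagonal covariance with the row blocks

$$
\Pi^{1/2}(f_i\lambda^{-1}+\tau)\Pi^{1/2}+\tau_0I,\qquad i=1,\dots,N.
$$

Form $\bar K$ by raising the eigenvalues of $K$ that are below 1 to 1, and let $\psi(y)=y^\dagger\bar K^{-1}y$. Least squares gives

$$
\|x'\|^2_\lambda+\|v-g\|^2_{\tau^{-1}}+\|e\|^2/\tau_0\ge(m-S)^\dagger K^{-1}(m-S)\ge\psi(m-S). \tag{12}
$$

Next, $\mathbb E_Z\psi(m+ZB-S)=\psi(m-S)+\operatorname{tr}\bar K^{-1}+O(1)$, and the differential entropy of $ZB$ is $NL\log(\pi e)+O(1)$. The second bound in (2) therefore gives

$$
\begin{aligned}
&\mathbb E_Z\log\frac{q(m+ZB)}{q_0(m+ZB)}-\psi(m-S)\\
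&\quad\le\log\int\frac{q(y)}{q_0(y)}e^{-\psi(y-S)}dy+\operatorname{tr}\bar K^{-1}-NL\log(\pi e)+O(1).
\end{aligned} \tag{13}
$$

This bound is uniform in $x,v,m,B$.

We have $\mathbb E'e^{-\psi(y-S)}=\pi^{NL}\det(\bar K)\,q_a(y)$ for a Gaussian density $q_a$ that does not depend on $q$. Choose $q_0=|\mathcal A|^{-1}\sum_{a\in\mathcal A}q_a$, so that $\int q\,q_a/q_0\le|\mathcal A|$. Combine (11)–(13), exponentiate, and average. Since $\log\det\bar K+\operatorname{tr}\bar K^{-1}-NL=\operatorname{tr}w(K)$, we obtain

$$
\Omega_a\le\operatorname{tr}\lambda+M\log\frac{\det\lambda}{\det\nu}+\operatorname{tr}w(K)+\log|\mathcal A|+\tau_0^{-1}+O(1).
$$

Finally, $\operatorname{tr}\lambda-\operatorname{tr}((I+\chi)a)=ML-\operatorname{tr}(\chi\lambda)$, and setting $\tau_0=0$ in $K$ changes each eigenvalue by at most $3c\tau_0$. ∎

### C. The Reverse Link

**Lemma 3.** *Fix $\delta>0$. Suppose $\|F\|^2\le N^2/\delta$ and $\Pi=\operatorname{diag}(\rho(p_1),\dots,\rho(p_L))$ with $0\le p_\ell\le1/\delta$. There is a diagonal $\chi$ with $I/c\preceq\chi\preceq cI$ and*

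$$
\sup_{\lambda\succ0}J(\chi,\lambda,\Pi)\le\sum_{\ell=1}^Lr(p_\ell+\delta,F)+O(\log N).
$$

*Here $c$ and the implied constant depend only on $\delta$ and the parameters of Theorem 1.*

*Proof.* See Appendix B. ∎

### D. Proof of the Converse

*1) Single-letter bound.* Let $W$ be the message, and put

$$
U_i=(W,Y^{i-1},G_{i+1}^n,F^{i-1},F_{i+1}^n).
$$

The Gel'fand–Pinsker converse [4], conditioned on $F^n$, gives

$$
I(W;Y^n|F^n)\le\sum_i\big[I(U_i;Y_i|F_i)-I(U_i;G_i|F_i)\big].
$$

The information terms are finite because $\mathbb E\|Y_i\|<\infty$ and $Y_i$ contains independent Gaussian noise. By Fano's inequality and time sharing, it suffices to show that

$$
\mathcal I:=I(U;Y|F)-I(U;G|F)\le LR(P)+o(N)
$$

uniformly over all $(U,X)$ with $\mathbb E\|X\|^2\le LP$ for which $(\tilde H,Z)$ is independent of $(U,X,F,G)$.

*2) Quantization.* Fix $\delta,\tau_0\in(0,1)$. Define $T=0$ if

$$
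\|X\|^2>1/\delta\quad\text{or}\quad\|F\|^2>N^2/\delta\quad\text{or}\quad\|G\|_{\rm op}^2>N/\delta .
$$

Markov's inequality and $\mathbb E\|G\|_{\rm op}^2=O(N)$ give $\Pr[T=0]=O(\delta)$.

Otherwise, take a singular value decomposition $X=x_0\Sigma\,\Theta_0^\dagger$ with $x_0^\dagger x_0=I$. Round the singular values down to multiples $\sqrt{p_\ell}$ of $N^{-3}$. Round $\Theta_0$ to a point $\Theta$ of an $N^{-3}$-net of the unitary group. Set $T=(p_1,\dots,p_L,\Theta)$.

We have $H(T)=O(\log N)$. If $\pi$ denotes the law of $G$ given $(U,F,T)$, then

$$
\mathcal I\le I(U;Y|F,T)-\mathbb E\,D(\pi\|P_G)+2H(T). \tag{14}
$$

We bound the first two terms conditionally on $T$.

*3) The event $T=0$.* The conditional mean of the divergence in (14) is at least $I(U;G|F,T=0)$. The difference of the two terms is thus at most

$$
I(U;Y|F,G,T=0)\le\sum_{\ell}\mathbb E\Big[\log\det\big((1+\epsilon\operatorname{tr}Q_\ell)I+\hat HQ_\ell\hat H^\dagger\big)\,\Big|\,T=0\Big].
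$$

Here $Q_\ell$ is the second moment matrix of column $\ell$ of $X$ given $(F,G,T=0)$. By (5), each log-determinant is at most

$$
2(\operatorname{tr}Q_\ell)^{1/4}\big(N+(N\|\hat H\|)^{1/2}\big).
$$

Multiply by the indicator of $T=0$ and apply Hölder's inequality with exponents $4,4,2$. The contribution to (14) is $O(\sqrt\delta\,N)$, with a constant independent of $\delta$.

*4) The events $T\ne0$.* Fix $F$ and $T$, and let $\Pi=\operatorname{diag}(\rho(p_\ell))$. Choose $\chi$ by Lemma 3, $\mathcal A$ by Lemma 1, and $q_0$ by Lemma 2, with $c$ large enough in terms of $\delta$. None of these choices depends on $U$.

Replace $Y$ by the equivalent output $\tilde Y=Y\Theta\operatorname{diag}(1+\epsilon p_\ell)^{-1/2}$. Given $(U,X,F,G)$, this output is distributed as $m+ZB$, where

$$
m=\hat HX\Theta\operatorname{diag}(1+\epsilon p_\ell)^{-1/2},\qquad\|B-I\|=O(N^{-3}).
$$

Let $\mathcal S$ be a product of $N^{-3}$-nets of $\{x:x^\dagger x=I\}$ and $\{v:\|v\|^2\le LN/\delta\}$, so that $\log|\mathcal S|=O(N\log N)$. Let $x$ be the net point nearest to $x_0$, and let $v$ be the net point nearest to $Gx$. For large $N$, we have

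$$
\|v-Gx\|\le1,\qquad\|m-(Fx+v)\Pi^{1/2}\|\le1,\qquad\|B-I\|\le N^{-2}.
$$

Now condition also on $U$, and let $q$ be the conditional density of $\tilde Y$. It is a mixture of Gaussian densities with bounded means and covariances close to $I$, so (10) applies. We obtain

$$
\begin{aligned}
D(q\|q_0)&\le\mathbb E[\varphi(x,v)\,|\,U,F,T]\\
&\le\mathbb E_\pi\max_{\mathcal S}\big[\varphi(x,v)-\|v-Gx\|^2/\tau_0\big]+\tau_0^{-1}\\
&\le D(\pi\|P_G)+\Omega+\tau_0^{-1}
\end{aligned}
$$

where the last step is (2). Average over $U$ and apply Lemmas 1–3. Given $(F,T)$, the difference of the first two terms in (14) is at most

$$
\sum_\ell r(p_\ell+\delta,F)+3c\tau_0NL+o(N).
$$

For fixed $\delta$ and $\tau_0$, the last term is uniform in $F$, $T$ and the input distribution.

*5) Averaging.* Since $\sum_\ell p_\ell\le\|X\|^2$, the concavity and monotonicity of $r$ give

$$
\mathcal I\le LR(P+\delta)+O(\sqrt\delta\,N)+3c\tau_0NL+o(N).
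$$

Apply (7), subtract $LR(P)$, and divide by $N$. Let $N\to\infty$, then $\tau_0\to0$, and then $\delta\to0$. This completes the proof of Theorem 1. ∎

## V. Rayleigh Fading Without CSIR

Let $F=0$, and define the effective signal-to-noise ratio $s=\sigma^2P/(1+\epsilon P)$.

### A. Capacity

**Corollary 1.** *Under the conditions of Theorem 1 with $F=0$, both $C(P)/N$ and $C_{\rm nc}(P)/N$ converge to*

$$
\mathsf c(s,\beta)=\min_{\tau>0}\Big[\log\tau-1+\frac1\tau+\beta\log\Big(1+\frac s\tau\Big)\Big]. \tag{15}
$$

*Proof.* By concavity and unitary invariance, $Q=(P/N)I$ is optimal in (1), as in [5]. The resulting log-determinant per antenna has the limit (15), which is the Verdú–Shamai formula [19]. ∎

*Remark 3.* Let $\epsilon=0$, and let $\mu$ be the limiting eigenvalue law of $GG^\dagger/(\sigma^2N)$. Then $\mathsf c(s,\beta)=\int\log(1+st)\,d\mu(t)$. With full CSIR one could waterfill over $\mu$, which is strictly better at every $s>0$ because $\mu$ is not a point mass. The slopes of the two limits at $s=0$ are the mean $\beta$ and the upper edge $(1+\sqrt\beta)^2$ of $\mu$. For large square arrays with perfect CSIT, receiver CSI is therefore worth a factor of four, or 6.02 dB, at low power.

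### B. Forward Model GMI

For $0<\alpha\le1$, let $\tau_\alpha>1$ solve

$$
\alpha(\tau-1)(\tau+s)=\beta s\tau. \tag{16}
$$

**Proposition 1.** *Let $F=0$ and $L=1$. Let $I_1$ be the GMI of [1, Lemma 2], which uses one Gaussian forward model. For any sequence of jointly Gaussian adaptive symbols that meet the power constraint,*

$$
\limsup_{N\to\infty}\frac{I_1}{N}\le\max_{0<\alpha\le1}\alpha\log\tau_\alpha<\mathsf c(s,\beta).
$$

*Proof.* See Appendix C. ∎

For example, with $\beta=1$ and $s=10$, the capacity is about 2.72 bits per antenna, while the bound on the GMI is about 1.94 bits. The proposition covers conventional Gaussian codebooks with any linear precoder. It bounds their GMI and makes no claim about their mutual information.

## VI. Conclusions

For the model (6), with proportionally growing arrays and fixed power and block length, the capacity per antenna is the reverse-link rate (1). Non-causal CSIT gives no gain per antenna. Without CSIR and with $L=1$, both earlier bounds are loose: the forward model GMI is below capacity, and revealing the channel to the receiver overestimates it.

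The proof does not cover CSIR that is unknown at the transmitter, in-block feedback, or block lengths proportional to $N$. The order of the $o(N)$ term also remains open.

## Appendix A: Proof of Lemma 1

Put $b=(\log N)^2\ge1$ and $a_0=\sqrt N$, and take $G,g,h$ independent. For $t\in[0,1]$ and $L\times L$ matrices $\kappa,a\succeq0$, define

$$
\begin{gathered}
d=v-\sqrt t\,Gx-\sqrt{1-t}\,g,\qquad\Psi=\varphi(x,v)-\|d\|_\kappa^2+2\operatorname{Re}\operatorname{tr}(x^\dagger\eta),\\
\mathcal Z=\sum_{\mathcal S}e^{b\Psi},\qquad\Phi(t,\kappa,a)=\log\mathbb E\,\mathcal Z^{1/b}.
\end{gathered}
$$

We have

$$
\max\Psi\le b^{-1}\log\mathcal Z\le\max\Psi+cN/\log N. \tag{17}
$$

Write $\langle\cdot\rangle$ for expectation in the following experiment. Draw the Gaussian matrices with the weight $\mathcal Z^{1/b}/\mathbb E\mathcal Z^{1/b}$. Then draw independent pairs $(x_k,v_k)$, $k=1,2,3$, with the probabilities $e^{b\Psi}/\mathcal Z$. A subscript $k$ refers to pair $k$. Since $\mathcal S$ is finite and $\kappa\succeq0$, Gaussian tails justify all differentiations below.

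### A. Derivatives

For complex Gaussian coordinates $\omega,\omega'$, the Wirtinger derivatives satisfy

$$
\frac{\mathbb E\,\bar\partial_\omega\partial_{\omega'}\mathcal Z^{1/b}}{\mathbb E\,\mathcal Z^{1/b}}=\big\langle\bar\partial_\omega\partial_{\omega'}\Psi_1+b\,\bar\partial_\omega\Psi_1\,\partial_{\omega'}\Psi_1-(b-1)\,\bar\partial_\omega\Psi_1\,\partial_{\omega'}\Psi_2\big\rangle. \tag{18}
$$

By the heat equation, (18) gives the derivatives of $\Phi$ with respect to the Gaussian covariances.

Let $y=d\kappa$. The $\bar\partial$-gradients of $\Psi$ with respect to $\eta$, $\sqrt t\,G$ and $\sqrt{1-t}\,g$ are $x$, $yx^\dagger$ and $y$. For the last two matrices, the first two terms of (18) have the same sums over the entries, because $x^\dagger x=I$. These terms cancel in $\partial_t\Phi$. Hence

$$
\nabla_a\Phi=I+\langle\xi\rangle,\qquad\xi=\tfrac{b-1}2(x_1-x_2)^\dagger(x_1-x_2)\succeq0, \tag{19}
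$$

$$
\partial_t\Phi=\sigma^2(b-1)\big\langle\operatorname{Re}\operatorname{tr}[y_2^\dagger y_1(I-x_1^\dagger x_2)]\big\rangle .
$$

Define $\Delta=d_1^\dagger d_1$ and the skew overlap $\Xi=(x_1^\dagger x_2-x_2^\dagger x_1)/(2j)$. We have

$$
(b-1)(I-x_1^\dagger x_2)=\xi-j(b-1)\Xi,\qquad y_1^\dagger y_2+y_2^\dagger y_1\preceq y_1^\dagger y_1+y_2^\dagger y_2 .
$$

We also have $|\operatorname{tr}(y_2^\dagger y_1\Xi)|\le\frac12(\|y_1\|^2+\|y_2\|^2)\|\Xi\|$. The symmetry between pairs 1 and 2 thus gives

$$
\partial_t\Phi\le\sigma^2\big\langle\operatorname{tr}\big[\kappa\Delta\kappa\,(\xi+b\|\Xi\|I)\big]\big\rangle . \tag{20}
$$

For a Hermitian direction $B$ in the variable $\kappa$, direct differentiation and $b\ge1$ give

$$
\partial_B\Phi=-\langle\operatorname{tr}B\Delta\rangle,\qquad\partial_B^2\Phi\ge\langle(\operatorname{tr}B\Delta)^2\rangle-\langle\operatorname{tr}B\Delta\rangle^2. \tag{21}
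$$

In particular, $\Phi$ is convex along the ray from $0$ to $\kappa$. At the origin of this ray, $(G,g)$ has its unweighted law and is independent of $(x_1,v_1)$. Therefore

$$
\langle\operatorname{tr}\kappa\Delta\rangle\le\|\kappa\|_{\rm op}(c+\sigma^2L)N. \tag{22}
$$

### B. The Skew Overlap

We claim that

$$
a\succeq a_0I\quad\Longrightarrow\quad\langle\|\Xi\|^2\rangle\le4L^2b/a_0. \tag{23}
$$

Represent $\eta$ as $\sqrt{a_0}\,h_0+\eta'$, where $h_0$ is standard Gaussian and independent of $\eta'$. For a function $f$ of $x_1,\dots,x_k$ with $k\le2$, Gaussian integration by parts gives

$$
\langle f\,h_0^\dagger x_1\rangle=b\sqrt{a_0}\,\Big\langle f\Big(\sum_{i=1}^kx_i^\dagger x_1-(k-1/b)\,x_{k+1}^\dagger x_1\Big)\Big\rangle. \tag{24}
$$

Fix a Hermitian $B$ with $\|B\|=1$, and put $\theta=\operatorname{Im}\operatorname{tr}(Bh_0^\dagger x_1)$. Replacing $h_0$ by $h_0e^{j\alpha B}$ does not change $\mathbb E\mathcal Z^{1/b}$. The second derivative at $\alpha=0$ therefore vanishes. Since $b\ge1$, this implies

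$$
0\ge\langle\Psi_1''+(\Psi_1')^2\rangle=-2\sqrt{a_0}\,\langle\operatorname{Re}\operatorname{tr}(B^2h_0^\dagger x_1)\rangle+4a_0\langle\theta^2\rangle .
$$

By (24) with $k=1$ and $f=1$, the first bracket on the right is at most $2b\sqrt{a_0}$. Thus $\langle\theta^2\rangle\le b$.

Now let $\iota_{kl}=\operatorname{Im}\operatorname{tr}(Bx_k^\dagger x_l)=-\iota_{lk}$. Expanding $\langle(\iota_{12}+\iota_{23}+\iota_{31})^2\rangle\ge0$ gives $\langle\iota_{21}\iota_{31}\rangle\le\frac12\langle\iota_{21}^2\rangle$. So (24) with $k=2$ and $f=\iota_{21}$ yields

$$
\langle\theta\,\iota_{21}\rangle=b\sqrt{a_0}\,\big[\langle\iota_{21}^2\rangle-(2-1/b)\langle\iota_{21}\iota_{31}\rangle\big]\ge\tfrac12\sqrt{a_0}\,\langle\iota_{21}^2\rangle .
$$

The Cauchy–Schwarz inequality gives $\langle\iota_{21}^2\rangle\le4b/a_0$. Summing over an orthonormal basis of Hermitian matrices $B$ proves (23).

### C. Interpolation

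Let $\tau(t)=\tau_0I+\sigma^2(1-t)\chi$, and define

$$
\Gamma(t)=\max_{a,u}\Big[\Phi\big(t,\tau(t)^{-1}+u,a\big)-\operatorname{tr}((I+\chi)a)-N^{3/2}\|u\|^2\Big]. \tag{25}
$$

The maximum is over $a\succeq a_0I$ and Hermitian $u$ with $\|u\|\le1/(2\tau_0+2\sigma^2c)$. The eigenvalues of $\kappa=\tau(t)^{-1}+u$ then lie between two positive constants, so $\langle\operatorname{tr}\Delta\rangle=O(N)$ by (22).

For $\vartheta=1/(2c)$, we have $2\operatorname{Re}\operatorname{tr}(x^\dagger\eta)\le(1+\vartheta)\operatorname{tr}a+\|h\|^2/(1+\vartheta)$. Together with (19), this gives

$$
0\le\Phi(t,\kappa,a)-\Phi(t,\kappa,0)\le(1+\vartheta)\operatorname{tr}a+ML\log(1+1/\vartheta).
$$

Comparing with $a=a_0I$ shows that the maximum in (25) exists, and that every maximizer has $\operatorname{tr}a\le c'N$ for a constant $c'$. Every maximizer has three further properties.

- The matrix $a$ may be increased in any positive semi-definite direction, so (19) gives $\langle\xi\rangle\preceq\chi$.
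- The function $\Phi$ is $O(N)$-Lipschitz in $u$, so $\|u\|=O(N^{-1/2})$. In particular, $u$ is an interior point.
- The second-order condition in $u$ and (21) give $\langle\|\Delta-\langle\Delta\rangle\|^2\rangle\le2L^2N^{3/2}$.

For fixed $u$, we have $d\kappa/dt=\sigma^2\tau(t)^{-1}\chi\,\tau(t)^{-1}$, which equals $\sigma^2\kappa\chi\kappa+O(N^{-1/2})$ at a maximizer. Since $\xi+b\|\Xi\|I$ has norm $O(b)$, replacing $\Delta$ by $\langle\Delta\rangle$ in (20) costs $O(bN^{3/4})$. By (21) and (23), the total $t$-derivative of the objective at a maximizer is therefore at most

$$
\sigma^2\operatorname{tr}\big[\kappa\langle\Delta\rangle\kappa\,(\langle\xi\rangle-\chi)\big]+O(b^{3/2}N^{3/4}).
$$

The trace is non-positive. The right derivative of $\Gamma$ is the largest such derivative over the maximizers (Danskin's theorem), and $\Gamma$ is continuous on $[0,1]$. Thus

$$
\Gamma(1)\le\Gamma(0)+O(b^{3/2}N^{3/4}). \tag{26}
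$$

At $t=1$, choose $u=0$ and $a=a_0I$. By (17) and (19), we have $\Gamma(1)\ge\Omega-O(\sqrt N)$.

At $t=0$, a maximizer has $\kappa\succeq(\sigma^2\chi+2\tau_0I)^{-1}$ for large $N$. Form $\mathcal A$ by adding $I/2$ to each point of a $\frac12$-net of $\{a\succeq0:\operatorname{tr}a\le c'N\}$. This set can be taken of polynomial size, and it contains an $a'$ with $a\preceq a'\preceq a+I$. Since $\Phi$ decreases in $\kappa$ and increases in $a$, (17) gives

$$
\Gamma(0)\le\Omega_{a'}-\operatorname{tr}((I+\chi)a')+O(N/\log N).
$$

Inserting both endpoint bounds in (26) proves the lemma. ∎

## Appendix B: Proof of Lemma 3

The function $J$ is a form of the deterministic equivalent for Rician channels [21]. We prove the required inequality directly.

### A. Reduction to $L=1$

The matrices $\Pi^{1/2}K\Pi^{1/2}$ and $K^{1/2}\Pi K^{1/2}$ have the same eigenvalues, so $J$ is non-decreasing in $\Pi$. We may thus replace each $p_\ell$ by $p_\ell+\delta$.

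Next, $J$ is concave in $\lambda$. To see this, write $\tau=\sigma^2\chi$ and use (4) to obtain

$$
\begin{aligned}
&\log\det\lambda+\operatorname{tr}w\big(\Pi^{1/2}(f\lambda^{-1}+\tau)\Pi^{1/2}\big)\\
&=\max_{Q\succeq0}\Big[\log\det(I+Q\tau)+\log\det\big(\lambda+f(I+Q\tau)^{-1}Q\big)-\operatorname{tr}(Q\Pi^{-1})\Big].
\end{aligned}
$$

The matrix $(I+Q\tau)^{-1}Q=\tau^{-1}-\tau^{-1}(\tau^{-1}+Q)^{-1}\tau^{-1}$ is operator concave in $Q$. The bracket is therefore jointly concave in $(\lambda,Q)$, and strictly so for $L=1$. Maximizing over $Q$ preserves these properties. At most $M$ of the $f_i$ are non-zero, so each non-zero $f_i$ can be paired with one of the $M$ copies of $\log\det\lambda$ in (9).

For diagonal $\chi$ and $\Pi$, conjugating $\lambda$ by a diagonal unitary matrix leaves $J$ unchanged. By averaging, the supremum may be restricted to diagonal $\lambda$. It then splits into $L$ scalar problems.

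### B. Choice of $\chi$

Consider one scalar problem, with $\rho=\rho(p_\ell+\delta)$. Rescale $\hat H$ by $\sqrt\rho$, so that the trace constraint is 1 and the entries of $G$ have variance $s=\rho\sigma^2$. Then

$$
J(\chi,\lambda)=M+M\log(\lambda/\nu)-\chi\lambda+\sum_iw(z_i),\qquad\nu=\frac M{1+\chi},\quad z_i=\frac{f_i}\lambda+s\chi .
$$

Let $J^*(\chi)=\max_{a\ge0}J(\chi,\nu+a)$. We have

$$
\begin{aligned}
J^*(\chi)&\ge J(\chi,M/\chi)\ge M\log(1+1/\chi)+Nw(s\chi),\\
J^*(1)&\le M\log2+N\log\big(1+s+2\|F\|^2/(MN)\big)=O(N).
\end{aligned}
$$

So $J^*$ has a minimizer $\chi$ in an interval $[1/c,c]$ as required. We fix this $\chi$.

The maximizing $a$ is unique by strict concavity. Hence $J^*$ is differentiable, and

$$
\partial_\chi J+\nu'(\chi)\,\partial_\lambda J=0,\qquad\partial_\chi J=s\sum_iw'(z_i)-a .
$$

If $a>0$, then $\partial_\lambda J=0$. If $a=0$, then $\partial_\lambda J\le0$ and $\nu'<0$, so both summands of the first equation are non-negative. In either case, both partial derivatives vanish. Thus $\lambda=\nu+a$ maximizes $J(\chi,\cdot)$ over all $\lambda>0$, and

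$$
0=\lambda\,\partial_\lambda J-\chi\,\partial_\chi J=\nu-\sum_i(1-1/z_i)^+. \tag{27}
$$

### C. A Matching Covariance Matrix

Let $Q$ have the eigenvectors of $FF^\dagger$ and the eigenvalues $q_i=(1-1/z_i)^+/\nu$. By (27), $\operatorname{tr}Q=1$. Writing the inverse determinant as a Gaussian integral and averaging over $G$ gives

$$
\mathbb E\det(I+\hat H^\dagger Q\hat H)^{-1}=\int_{\mathbb C^M}\frac{\exp\big(-\|\zeta\|^2-\zeta^\dagger F^\dagger Q(I+s\|\zeta\|^2Q)^{-1}F\zeta\big)}{\pi^M\det(I+s\|\zeta\|^2Q)}\,d\zeta .
$$

Consider the shell $k-1\le\|\zeta\|^2<k$ for an integer $k\ge1$. On this shell, the integrand is at most $e^s$ times the expression with $s\|\zeta\|^2$ replaced by $sk$ in both matrices. Also,

$$
-\|\zeta\|^2\le1-k+\chi\lambda-(\chi\lambda/k)\|\zeta\|^2 .
$$

Make these replacements and integrate over all of $\mathbb C^M$. The shell contributes at most $e^{s+1-V(k)}$, where

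$$
V(k)=k-\chi\lambda+M\log(\chi\lambda/k)+\sum_i\log(1+kq_iz_i/\chi).
$$

For real $k>0$, the function

$$
kV'(k)=k-M+\sum_i\frac{kq_iz_i}{\chi+kq_iz_i}
$$

is increasing. By (27), it vanishes at $k=\chi\nu=M-\nu$, and $V(\chi\nu)=J(\chi,\lambda)$. So $V\ge J(\chi,\lambda)$ everywhere. Furthermore, $V'(k)\ge1/2$ for $k\ge2M$. Hence $\sum_{k\ge1}e^{-V(k)}\le(2M+2)e^{-J(\chi,\lambda)}$, and Jensen's inequality gives

$$
\mathbb E\log\det(I+\hat H^\dagger Q\hat H)\ge J(\chi,\lambda)-s-1-\log(2M+2).
$$

The left-hand side is at most $r(p_\ell+\delta,F)$ for the original $F$. ∎

## Appendix C: Proof of Proposition 1

Whiten the auxiliary input of [1, Lemma 2] to obtain a vector $U$ that is independent of $G$. Then $I_1=-\log\det\Sigma$, where $\Sigma$ is the error covariance of the linear MMSE estimate of $U$ from $Y$.

Assume $I_1>0$, and write this estimate as $\Sigma^{1/2}BY$. Put $p=\mathbb E\|X\|^2$ and $\mu=\|B\|^2/\rho(p)$. We have

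$$
\begin{aligned}
\dim U&=\mathbb E\|\Sigma^{-1/2}U-BY\|^2=\mathbb E\big[\|\Sigma^{-1/2}U-BGX\|^2+\mu\|X\|^2\big]\\
&\ge\operatorname{tr}(\Sigma^{-1}\bar K),\qquad\bar K=\mathbb E\,(I+BGG^\dagger B^\dagger/\mu)^{-1},
\end{aligned}
$$

where the inequality follows by minimizing over $X$ pointwise. The arithmetic-geometric mean inequality gives $I_1\le-\log\det\bar K$.

By unitary invariance of $G$, we may replace $B/\sqrt\mu$ by $Q^{1/2}$, where $Q=\operatorname{diag}(q_1,\dots,q_N)$ and $\operatorname{tr}Q\le\rho(P)$. Phase symmetry then makes $\bar K$ diagonal. Write its entries as $1/(1+\gamma_k)$, so that $I_1\le\sum_k\log(1+\gamma_k)$.

Let $g_k$ be row $k$ of $G$. The matrix inversion lemma and Jensen's inequality give

$$
\gamma_k\le q_k\sigma^2\,\mathbb E\operatorname{tr}\Big(I+\sum_{i\ne k}q_ig_i^\dagger g_i\Big)^{-1}\le q_k\sigma^2\Big(M+1-\sum_i\frac{\gamma_i}{1+\gamma_i}\Big).
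$$

The second step holds because adding the term $i=k$ lowers the trace by at most 1. Let $\bar\gamma$ and $\bar t$ be the averages of the $\gamma_k$ and of the $t_k=\gamma_k/(1+\gamma_k)$. Summing over $k$ gives an effective-bandwidth constraint of the type in [20]:

$$
\bar\gamma/s+\bar t\le(M+1)/N. \tag{28}
$$

Now $\log(1+\gamma_k)=\int_0^1[u/t_k+(1-u)/\gamma_k]^{-1}du$, and weighted harmonic means are concave. Jensen's inequality yields

$$
I_1/N\le\alpha\log\tau,\qquad\frac1\alpha=\frac1{\bar t}-\frac1{\bar\gamma}\ge1,\qquad\tau=1+\frac{\bar\gamma}\alpha .
$$

In these variables, (28) reads $\alpha(\tau-1)(\tau+s)\le s\tau(M+1)/N$. Comparing with (16) proves the first inequality of the proposition.

For the second inequality, note that $\tau_\alpha$ minimizes $\alpha(\log\tau-1+1/\tau)+\beta\log(1+s/\tau)$. Since $\alpha\le1$, the minimum is at most $\mathsf c(s,\beta)$. By (16), the minimum equals

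$$
\alpha\log\tau_\alpha+\beta\Big[\log\Big(1+\frac s{\tau_\alpha}\Big)-\frac s{\tau_\alpha+s}\Big]>\alpha\log\tau_\alpha .
$$

Finally, $\alpha\log\tau_\alpha$ is continuous and tends to zero with $\alpha$. Its maximum is therefore attained, and the inequality is strict. ∎
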